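\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\snr}{\mathrm{SNR}}
\newcommand{\Det}{\mathrm{Det}}
\newcommand{\Sel}{\mathrm{Sel}}
\newcommand{\eps}{\varepsilon}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\avg}{avg}
\newenvironment{sciabstract}{\begin{quote}\bf}{\end{quote}}

\title{A limit to the shape trade-off: tied hypergraph partitions can be detectable before they can be told apart}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{sciabstract}
Two partitions of a hypergraph can split its hyperedges in different shapes and still have the same signal-to-noise ratio. Li, Schaub and Peel observed that spectral clustering switches from one partition to the other at such a tie. We ask whether a better algorithm could use the shapes to select one of them. We study sparse uniform block models with $n$ nodes, strictly positive affinities and two tied bisections of signal-to-noise ratio $1+\eps$. We assume that the associated hypertree process is not reconstructible at $\eps=0$, and we verify this for explicit families that include a contest between 3--1 and 2--2 splits. For small $\eps\ge n^{-1/3}\log n$, the best squared overlap with the two bisections has order $\eps$. Yet while $\eps\ll n^{-1/4}$, no algorithm of any running time can favor either bisection at this order: the moments of its two overlaps are asymptotically invariant under rotations that mix them. The exponent $1/4$ is exact whenever the shapes differ in their fourth moment. In that case we also determine, up to constant factors, how well a pair of nodes joined by only one bisection can be attributed to it.
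\end{sciabstract}

\section*{Introduction}

The theory of community detection in sparse networks is organized around a signal-to-noise ratio (SNR). When it exceeds one, efficient algorithms find a partition correlated with the planted one, and in the simplest models nothing succeeds below that value~\cite{decelle,mns1,massoulie,mns2}. This Kesten--Stigum threshold has been carried over to uniform hypergraphs~\cite{angelini,sz} and non-uniform hypergraphs~\cite{fsz}, with matching impossibility results for two symmetric communities and small hyperedges~\cite{gp}.

Hyperedges carry a feature that the SNR records only in part. A bisection can cut four nodes as 3--1 or as 2--2. Li, Schaub and Peel~\cite{lsp} call this the \emph{shape} of the split, and argue that every method has to favor some shapes over others. To measure the preference of the Bethe Hessian they plant two competing bisections, one cutting hyperedges 3--1 and the other cutting them 2--2. The output switches between the two where their SNRs are equal, at four 3--1 hyperedges for every three 2--2 hyperedges.

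It is natural to attribute this tie to the method. The Bethe Hessian is built from pairwise co-occurrence counts, whereas the two bisections treat whole hyperedges very differently. An algorithm that reads whole hyperedges and knows the model should apparently be able to return whichever bisection we ask for. Existing results leave this open. Spectral theorems align an outlier eigenvector with \emph{some} vector in the corresponding eigenspace of the model~\cite[Theorem 2]{fsz}, and at a tie that eigenspace contains every linear combination of the two bisections. The impossibility results of~\cite{mns1,gp} apply only where nothing can be detected.

Here we prove that, close to the threshold, the tie binds every algorithm. We consider uniform models with strictly positive affinities whose hypertree process is not reconstructible at the threshold, and we write the common SNR as $1+\eps$. The plane spanned by the two bisections is detectable once $\eps\ge n^{-1/3}\log n$. Selecting a direction in that plane requires $\eps$ of order at least $n^{-1/4}$, and this order suffices if the shapes differ in their fourth moment. Between these scales the posterior has an approximate rotational symmetry, although the model need not even be symmetric under exchanging the bisections.

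The effect has analogues elsewhere. Discrete anisotropy can become irrelevant near the critical point of a magnet~\cite{lsb}, and independent component analysis uses fourth moments to fix a rotation that covariances leave free~\cite{comon}. Our proof draws on the cavity method for overlap moments~\cite{talagrand,ekj}, on decorrelation by weak side information~\cite{montanari,barbier}, on the use of an external field to control a critical point~\cite{ab}, and on path counting~\cite{mns2,hs}. The new step is a pair of cavity identities whose leading terms cancel and leave only the generator of rotations. It works at bounded degree, where the noise has no rotational invariance to exploit.

\section*{Competing partitions in the hyper stochastic block model}

\subsection*{The model}
Fix an order $\kappa\ge4$. Each node $i\in\{1,\dots,n\}$ receives an independent uniform label $\sigma_i=(x_i,y_i)$ in the group $\Gamma=\{\pm1\}^2$. There are thus four communities and two competing bisections, $x$ and $y$. We also regard $1$, $x$, $y$ and $z=xy$ as functions of a label. They are the characters of $\Gamma$.

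A \emph{kernel} is a function $\psi:\Gamma^\kappa\to(0,\infty)$ with average one that is unchanged by permuting its arguments or by multiplying all of them by the same element of $\Gamma$. Given the labels, the hypergraph $G$ contains each $\kappa$-set $e$ with an independent multiplicity
\begin{equation}
A_e\sim\mathrm{Poisson}\big(\nu\,\psi(\sigma_e)\big),\qquad \nu=\frac{d\,(\kappa-1)!}{n^{\kappa-1}}\enspace .
\end{equation}
The mean degree is $d+O(1/n)$. The version with Bernoulli multiplicities differs from this one by $O(n^{-2})$ in total variation.

Let $\E_\psi$ denote expectation over the labels of one hyperedge, whose law is $\psi/4^\kappa$. For a character $\chi$ put
\begin{equation}
\lambda_\chi=\E_\psi[\chi(\sigma_1)\chi(\sigma_2)],\qquad
\mu_\chi=\E_\psi[\chi(\sigma_1)\chi(\sigma_2)\chi(\sigma_3)\chi(\sigma_4)]\enspace .
\end{equation}
The SNR that~\cite{lsp} assigns to the bisection $\chi$ is $\snr_\chi=d(\kappa-1)\lambda_\chi^2$. If $\kappa=4$ and $\chi$ cuts fractions $P_{31}$ and $P_{22}$ of the hyperedges in the two shapes, then
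\begin{equation}\label{shapes}
\lambda_\chi=1-P_{31}-\tfrac43P_{22},\qquad \mu_\chi=1-2P_{31}\enspace .
\end{equation}
The first formula contains the exchange rate $4/3$ of~\cite{lsp}. The second holds the information about shape that the SNR omits.

We make two assumptions.
\begin{itemize}
\item[(T)] \emph{Tie.} We have $\lambda_x=\lambda_y=\lambda>|\lambda_z|$. We set $d_c=1/((\kappa-1)\lambda^2)$ and $d=(1+\eps)d_c$, so that $\snr_x=\snr_y=1+\eps$.
\item[(N)] \emph{Non-reconstruction at the threshold.} Grow a hypertree in which each node has $\mathrm{Poisson}(d_c)$ child hyperedges. Label the root uniformly, and label each hyperedge from $\psi$ conditionally on its parent node. Then the posterior of the root, given the hypertree and the labels at depth $D$, tends in probability to the uniform law as $D\to\infty$.
\end{itemize}
Assumption (N) is the usual sufficient condition for $\snr=1$ to be the true detectability limit~\cite{mns1,gp}. Theorem~\ref{thm:examples} verifies it for explicit kernels.

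\subsection*{Detecting and selecting}
We use the normalized inner product $u\cdot v=\frac1n\sum_iu_iv_i$. An \emph{algorithm} maps $G$ to a vector $v\in\mathbb R^n$ with $v\cdot v\le1$, such as a bisection or an eigenvector, and to a sign $S\in\{\pm1\}$ announcing whether it claims to have found $x$ or $y$. It may be randomized, know $\psi$ and $d$, and take unlimited time. Its overlaps are $a=v\cdot x$ and $b=v\cdot y$. Taking suprema over algorithms, we define
\begin{equation}
\Det=\sup\E[a^2+b^2],\qquad \Sel=\sup\E[S\,(a^2-b^2)]\enspace .
\end{equation}
The first quantity measures detection of any mixture of the bisections, and random guessing achieves $2/n$. The second measures selection of one over the other. We also use the pairwise quantity
\begin{equation}
\Delta=\frac1{n^2}\sum_{i,j}\E\Big[\E[x_ix_j-y_iy_j\mid G]^2\Big]\enspace .
\end{equation}
When exactly one bisection keeps $i$ and $j$ together, $\Delta$ measures how well $G$ reveals which one does.

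\section*{A limit for selection above the limit for detection}

Our main result applies to all algorithms.

\begin{theorem}\label{thm:lower}
Assume \textup{(T)} and \textup{(N)}, and fix integers $k>l\ge0$. There are $C,\eps_0>0$, depending only on $\psi,k,l$, such that for $n^{-1/3}\le\eps\le\eps_0$ every algorithm satisfies
\begin{equation}\label{rot}
\Big|\E\big[S\,(a+\mathrm ib)^k(a-\mathrm ib)^l\big]\Big|\le C\,\eps^{(k+l)/2}\sqrt{n\eps^4}\enspace .
\end{equation}
In the same range,
\begin{equation}\label{upperbounds}
\Det\le C\eps,\qquad \Sel\le C\eps\min\{1,\sqrt{n\eps^4}\},\qquad \Delta\le C\eps^2\min\{1,n\eps^4\}\enspace .
\end{equation}
\end{theorem}

The next result shows that there is structure to detect in this range, and that the exponent $1/4$ is exact.

\begin{theorem}\label{thm:upper}
Assume \textup{(T)} and \textup{(N)}. There are $c,\eps_0>0$, depending only on $\psi$, such that for $n\ge\kappa$ and $n^{-1/3}\log n\le\eps\le\eps_0$ we have $\Det\ge c\eps$. If also $\mu_x\ne\mu_y$, then
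\begin{equation}
\Delta\ge c\,\eps^2\min\{1,n\eps^4\},\qquad\text{and}\qquad \Sel\ge c\eps\ \text{ whenever }\ \eps\ge n^{-1/4}\enspace .
\end{equation}
\end{theorem}

\paragraph{Every successful output is a mixture.}
Suppose that $n^{-1/3}\log n\le\eps=o(n^{-1/4})$. Then $\Det$ has order $\eps$ and $\Sel/\Det\to0$. The moments in~\eqref{rot} are exactly those that vanish for a rotation-invariant law in the plane, and all of them tend to zero for $(a,b)/\sqrt\eps$. This also excludes an algorithm that returns one of the two bisections without knowing which. Indeed, the real part of~\eqref{rot} with $S=1$ and $(k,l)=(4,0)$ gives
\begin{equation}
\E[a^2b^2]=\tfrac18\,\E[(a^2+b^2)^2]+o(\eps^2)\enspace .
\end{equation}
An output aligned with a single bisection would have $ab\approx0$. The factor $1/8$ is the mean of $\cos^2\theta\sin^2\theta$ for a uniformly random angle.

\paragraph{Where the exponent comes from.}
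Draw two labelings from the posterior and form the $2\times2$ matrix $R$ of their overlaps. We first show that $R$ has size $O(\eps)$ (Appendices~\ref{app:replicas}--\ref{app:moments}). Adding one node gives a self-consistency equation for $R$. Its terms of size $\eps^2$ involve the kernel only through $\lambda$, so they are compatible with rotations of the $(x,y)$ plane. Shape enters at size $\eps^3$. We test the equation against an infinitesimal rotation of $R$, which contributes another factor $\eps$. The symmetric terms then cancel, and we are left comparing a finite-size term of order $1/n$ with an error of order $\eps^4$ (Appendix~\ref{app:rotation}).

For the converse we count subhypergraphs in which four long arms leave a single hyperedge (Appendix~\ref{app:count}). The mean of this count is sensitive to $\mu_x-\mu_y$. Its second moment contains a relative term $1/(n\eps^4)$, with one factor $1/\eps$ for each arm.

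\section*{Ties between shapes and ties between orders}

\subsection*{Competing shapes}
Take $\kappa=4$ and let the two bisections split each hyperedge independently:
\begin{equation}\label{product}
\psi=\Big(1+\lambda\sum_{i<j}x_ix_j+\mu_x\,x_1x_2x_3x_4\Big)\Big(1+\lambda\sum_{i<j}y_iy_j+\mu_y\,y_1y_2y_3y_4\Big)\enspace .
\end{equation}

\begin{theorem}\label{thm:examples}
The function~\eqref{product} is a kernel satisfying \textup{(T)} and \textup{(N)} provided that each $\mu\in\{\mu_x,\mu_y\}$ meets one of the following conditions:
\begin{enumerate}
\item[(i)] $4/5\le\lambda<1$ and $2\lambda-1<\mu<1$;
\item[(ii)] $0<\lambda\le1/8$ and $|\mu|\le\lambda^2$;
\item[(iii)] $0<\lambda<1$ and $\mu=\lambda$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:examples}, where case (iii) is quoted from~\cite{gp}. By~\eqref{shapes}, case (i) covers every pair of positive frequencies $P_{31},P_{22}$ with the given $\lambda$. The bisections can therefore be arbitrarily close to using only 3--1 cuts and only 2--2 cuts. One instance with $\lambda=4/5$ and $d_c=25/48$ is
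\begin{center}
\begin{tabular}{c|ccc}
 & uncut & cut 3--1 & cut 2--2\\ \hline
bisection $x$ & $80.1\%$ & $19.6\%$ & $0.3\%$\\
bisection $y$ & $84.9\%$ & $0.4\%$ & $14.7\%$
\end{tabular}
\end{center}
Despite this contrast, selection requires $\eps$ of order $n^{-1/4}$. Cases (ii) and (iii) give examples with $\mu_x\ne\mu_y$ at arbitrarily large mean degree.

\subsection*{Competing orders}
The order of a hyperedge is observed, while its shape depends on hidden labels. A tie between orders therefore need not produce the same delay.

\begin{proposition}\label{prop:order}
Let $G$ consist of two conditionally independent layers of different fixed orders. Suppose that the first kernel depends only on $x$ and has $\lambda_x>0$, that the second depends only on $y$, and that both layers have SNR $1+\eps$. Then $\Delta\ge c\eps^2$ for all large $n$ and all $n^{-1/3}\log n\le\eps\le1$, where $c>0$ depends only on the kernels.
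\end{proposition}

\section*{Discussion}
At the switching point between two shapes, and under (T) and (N), detecting community structure and choosing between its two versions have different critical scales. No replacement for the Bethe Hessian can steer the shape trade-off while $n^{-1/3}\le\eps\ll n^{-1/4}$. Read at a fixed small $\eps$, our bounds say that $\eps^{-3}$ nodes, up to logarithms, suffice for detection, whereas order $\eps^{-4}$ nodes are needed for selection. In between, an informative partition should be interpreted as a mixture of the planted ones.

The results have three limitations. First, they concern finite-size scaling: for fixed small $\eps$ and $\mu_x\ne\mu_y$, selection becomes possible as $n\to\infty$. Second, the kernel simulated in~\cite{lsp} satisfies (T) at its switching point, with $\lambda=3/7$ and $\lambda_z=-1/7$, but it has zero entries and we have not verified (N) for it. Our unconditional examples are the variants~\eqref{product}. Third, Theorem~\ref{thm:upper} is a statistical statement, and we do not give a polynomial-time algorithm that attains it.

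Theorem~\ref{thm:lower} does not need an exact tie, since it tolerates a perturbation of the kernel of size $\eps^2$ (Appendix~\ref{app:rotation}). The exact width of the switching region remains open.

\clearpage
\appendix

\section{Replicas and a first bound on overlaps}\label{app:replicas}

Appendices~\ref{app:replicas}--\ref{app:rotation} assume (T) and (N), with $\eps\ge0$ sufficiently small. Constants in $O(\cdot)$ and $\lesssim$ may depend on $\psi$, on the number of replicas and on the polynomial under consideration. They never depend on $n$, $\eps$ or the parameter $h$ introduced next. The symbol $\avg$ denotes a uniform average. We repeatedly use two consequences of the definition of a kernel: $\lambda<1$, and $\E_\psi\prod_j\chi_j(\sigma_j)=0$ unless $\prod_j\chi_j=1$.

\subsection{Overlaps}
As a device in the proof we add side information $Y_i=\sqrt h\,\sigma_i+\xi_i$, where $h\in[0,1]$ and the $\xi_i\in\mathbb R^2$ are independent standard Gaussians. The original model is $h=0$. \emph{Replicas} $\sigma^1,\sigma^2,\dots$ are independent draws from the posterior given the data $(G,Y)$. We write $\av\cdot$ for the posterior average. The expectation $\E$ and the norms $\|\cdot\|_p$ average over both data and replicas. By Bayes' rule, the true labeling can serve as any one replica.

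A \emph{word} is a finite sequence $\alpha=(\alpha_1,\alpha_2,\dots)$ of characters, not all equal to $1$, padded with $1$'s when convenient. Words multiply entrywise. The overlap of $\alpha$ is
\begin{equation}
Q_\alpha=\frac1n\sum_i\prod_\ell\alpha_\ell(\sigma_i^\ell)\enspace .
\end{equation}
A word is \emph{critical} if exactly two entries differ from $1$ and both lie in $\{x,y\}$. All other words are \emph{stable}. The critical overlaps are the entries of the $2\times2$ matrices
\begin{equation}
R^{\ell\ell'}=\frac1n\sum_i\sigma_i^\ell(\sigma_i^{\ell'})^{\mathsf T},\qquad \ell\neq\ell'\enspace .
\end{equation}
Put $T=\tr R^{12}$. For even $p$, let $r_p(h)=\max_{\chi\in\{x,y,z\}}\|Q_{(\chi,\chi)}\|_p$. Then $r_p$ is nondecreasing in $h$, and
\begin{equation}\label{dominate}
\|Q_\alpha\|_p\le r_p(h)\ \text{ for every word }\alpha,\qquad r_p(h)^p\le\E T^p+\E Q_{(z,z)}^p\enspace .
\end{equation}
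To see this, write $\chi(\sigma_I)=\prod_{j}\chi(\sigma_{i_j})$ for a $p$-tuple of nodes $I=(i_1,\dots,i_p)$. We have $\E Q_\alpha^p=\avg_I\E\prod_\ell\av{\alpha_\ell(\sigma_I)}$. Monotonicity follows from Jensen's inequality. If $\alpha$ has at least two nontrivial entries, the first bound follows from Cauchy--Schwarz. If it has one, we use that $\E\chi(\sigma_I)=0$ unless $\chi(\sigma_I)\equiv1$. For the second bound, each term in the expansion of $\E(Q_{(x,x)}+Q_{(y,y)})^p$ is an average of squares.

\subsection{Large overlaps are very unlikely}
This is the only place where (N) is used.

\begin{lemma}\label{lem:tail}
For each $\delta>0$ there is $h_0\in(0,1]$ such that, for every $A>0$, all words $\alpha$ and all $\eps,h\in[0,h_0]$, we have $\mathbb P(|Q_\alpha|>\delta)\le C_{A,\delta}\,n^{-A}$.
\end{lemma}

\begin{proof}
Call an event negligible if its probability decays faster than every power of $n$, and put $\gamma=\delta/10$. Taking one replica to be the truth $\sigma$, write $Q_\alpha=v\cdot\chi(\sigma)$. Here $\chi\ne1$, and $v\in\{\pm1\}^n$ is independent of $\sigma$ given the data.

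The ball of radius $r$ around a node consists of the hyperedges that contain a node at distance less than $r$. Call $i$ \emph{tame} if its ball of radius $2D+1$ is a hypertree with at most $M$ nodes. For tame $i$, let $\beta_i$ be the absolute value of the mean of $\chi(\sigma_i)$ under the hypertree posterior, given the labels at distance $D$ and the side information at smaller distances. Otherwise let $\beta_i=1$. By (N) and continuity in $(d,h)$, we can choose $D$, then $M$, then $h_0$, so that the root of the Poisson hypertree has $\E\beta\le\gamma$ for all $\eps,h\le h_0$.

Outside a negligible event, $|\sum_i\chi'(\sigma_i)|\le n^{3/4}$ for all $\chi'\neq1$, and there are $dn/\kappa+O(n^{3/4})$ hyperedges. Condition on such labels and on this number. The hyperedges are then independent, and the labeled neighborhood of a uniform node converges to the Poisson hypertree, uniformly in the parameters. Changing one hyperedge or one $\xi_i$ changes $O_{D,M}(1)$ of the $\beta_j$, since an affected node is joined to the change by at most $2D$ steps through nodes with at most $M$ neighbors. McDiarmid's inequality gives $\avg_i\beta_i\le2\gamma$ outside a negligible event.

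Now sample $k=\lceil\log^2n\rceil$ independent uniform nodes. By Hoeffding's inequality, the sample averages of $\beta_i$ and of $v_i\chi(\sigma_i)$ are within $\gamma$ of the full averages outside a negligible event. Call a sampled node \emph{good} if it is tame and lies at distance more than $2D+1$ from all earlier tame samples. The probability that more than $\gamma k$ samples are tame but not good is at most $2^k(kM/n)^{\gamma k}$, which is negligible.

Condition on the data, on $v$, on the sample, and on all labels except those at distance less than $D$ from a good node. At most $kM$ labels remain. Their law is the product of the hypertree posteriors, reweighted by $\exp(-\nu\sum_e\psi(\sigma_e))$. If the revealed labels have nontrivial character sums of size at most $2n^{3/4}$, changing one remaining label changes this exponent by $O(n^{-1/4})$. For large $n$ the law therefore has density at most $2$ with respect to the product. Hoeffding's inequality gives
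\[
\Big|\sum_{i\text{ good}}v_i\chi(\sigma_i)\Big|\le\sum_{i\text{ good}}\beta_i+\gamma k
\]
outside a negligible event. Each sample that is not tame contributes at most $\beta_i=1$. The sample average of $v_i\chi(\sigma_i)$ is thus at most $5\gamma$ in absolute value, and $|Q_\alpha|\le6\gamma<\delta$.
\end{proof}

\section{Cavity identities}\label{app:cavity}

\subsection{Adding one node}
Fix $s\ge2$. Add a node $n+1$, keeping $\nu$ unchanged, and draw $s$ replicas from the posterior of the enlarged model. Let $\sigma^1,\dots,\sigma^s$ be their restrictions to the old nodes, and let $\tau=(\tau^1,\dots,\tau^s)$ be their labels at the new node. Write $\tau_\alpha=\prod_\ell\alpha_\ell(\tau^\ell)$.

Let $\E_0$ refer to the law under which each hyperedge through the new node has rate $\nu$ and $Y_{n+1}$ is standard Gaussian. Given old labels $\sigma$ and a new label $t\in\Gamma$, the likelihood ratio of the new data is
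\[
L(\sigma,t)=\exp\Big(-\nu\sum_e\big(\psi(t,\sigma_e)-1\big)+\sqrt h\,Y_{n+1}^{\mathsf T}t-h\Big)\prod_{e}\psi(t,\sigma_e)^{A_{e\cup\{n+1\}}}\enspace ,
\]
where $e$ runs over the $(\kappa-1)$-sets of old nodes. Put $Z=\av{\avg_tL(\sigma,t)}$, using the old posterior. By Bayes' rule, the joint law of the old data, $\sigma^1,\dots,\sigma^s$ and $\tau$ has density
\begin{equation}\label{density}
w(\tau)=\E_0\Big[Z^{1-s}\prod_{\ell\le s}L(\sigma^\ell,\tau^\ell)\Big]
\end{equation}
with respect to the old model with an independent uniform $\tau$. Let $w_\alpha=\avg_\tau w(\tau)\tau_\alpha$ and $w_1=\avg_\tau w(\tau)$.

We use four extra replicas $s+1,\dots,s+4$ of the old model, and write $\av\cdot_*$ for the average over them alone. With maxima over words of length $s+4$, set
\[
\Lambda=n^{-1/2}+\max_\alpha|Q_\alpha|,\qquad U=\max_{\alpha\text{ stable}}|Q_\alpha|,\qquad \eta=h+\frac1n\enspace .
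\]
Let $b_\alpha=0$ if $\alpha$ has one nontrivial entry, and $b_\alpha=d(\kappa-1)\prod_\ell\lambda_{\alpha_\ell}$ otherwise. Critical words have $b_\alpha=1+\eps$. Stable words have $|b_\alpha|\le(1+\eps)\max\{\lambda,|\lambda_z|/\lambda\}$, which is bounded away from $1$ for small $\eps$. Finally, put
\begin{equation}\label{gK}
g=(1+\eps)^2+(1+\eps)(\kappa-2)\lambda,\qquad K=\sum_{\ell=3}^sR^{1\ell}R^{\ell2}-(s-1)R^{1,s+1}R^{s+1,2}\enspace .
\end{equation}

\begin{lemma}\label{lem:cavity}
We have $w_1=1+O(\av{\Lambda^2}_*+\eta)$, and $w_\alpha=b_\alpha Q_\alpha+O(\av{\Lambda^2}_*+\eta)$ for every word of length $s$. If $\alpha=(\chi,\chi')$ with $\chi,\chi'\in\{x,y\}$, then
\[
w_\alpha=(1+\eps)R^{12}_{\chi\chi'}+\av{gK_{\chi\chi'}+B_\alpha}_*+O\big(\av{\Lambda^3+U^2}_*+\eta\big)\enspace ,
\]
where $B_\alpha$ is a linear combination, with bounded deterministic coefficients, of products $Q_\beta Q_\gamma$ with $\gamma$ stable.
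\end{lemma}

\begin{proof}
\emph{Removing the denominator.} Let $N$ be the number of new hyperedges. We write $\Theta$ for any bound of the form $C^{1+N+|Y_{n+1}|}$, and note that $\E_0\Theta=O(1)$. Since $\psi$ is strictly positive, $L$ and $Z$ lie in $[1/\Theta,\Theta]$. Taylor expansion at $Z=1$ gives
\begin{equation}\label{taylor}
Z^{1-s}=\sum_{j=0}^3c_jZ^j+O\big(\Theta\,(Z-1)^4\big),\qquad \sum_jc_j=1,\qquad\sum_jjc_j=1-s\enspace .
\end{equation}
We claim that $\E_0[\Theta(Z-1)^4]\lesssim\av{U^2}_*+\eta$.

Let $Z_0$ be defined like $Z$, but without the exponential factor of $L$. The sum $\nu\sum_e(\psi(t,\sigma_e)-1)$ is bounded by a constant times $1/n$ plus the largest single-replica overlap of $\sigma$. Single-replica words are stable, so $|Z-Z_0|\le\Theta(\av U_*+1/n+\sqrt h)$.

Given $N$, the new neighbors $i_1,\dots,i_{N(\kappa-1)}$ are within $O(N/n)$ in total variation of independent uniform nodes. Expanding in characters writes $Z_0-1$ as a combination of terms $\av{\prod_j\chi_j(\sigma_{i_j})}$, with coefficients of total size at most $C^N$. In each term $\prod_j\chi_j=1$ and not all $\chi_j$ are trivial, so at least two are nontrivial. The fourth power of such a term, averaged over independent uniform nodes, equals
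\[
\Big\langle\prod_{j:\,\chi_j\ne1}Q_{(\chi_j,\chi_j,\chi_j,\chi_j)}\Big\rangle\le\av{U^2}_*\enspace .
\]
This proves the claim.

\emph{Expanding the numerator.} The factor $Z^j$ in~\eqref{taylor} introduces $j$ extra replicas, with uniform labels at the new node. The Poisson and Gaussian generating functions give $\E_0\prod_{\ell\le s+j}L(\sigma^\ell,\tau^\ell)=\exp(V+O(\eta))$, where
\[
V=d\avg_{e}\Big[\prod_\ell\psi(\tau^\ell,\sigma_e^\ell)-1-\sum_\ell\big(\psi(\tau^\ell,\sigma^\ell_e)-1\big)\Big]
\]
and $e$ now runs over all $(\kappa-1)$-tuples. The empirical law of $(\sigma_i^1,\dots,\sigma_i^{s+j})$ has Fourier coefficients $Q_\beta$, so $V$ is a polynomial in the overlaps. Its constant term is zero and its linear term is $\sum_\beta b_\beta Q_\beta\tau_\beta$. By the invariance of $\psi$, the coefficient of $Q_\beta Q_\gamma$ is a multiple of $\tau_{\beta}\tau_\gamma$. Hence
\[
e^V=1+\sum_\beta b_\beta Q_\beta\tau_\beta+\sum_{\beta,\gamma}c_{\beta,\gamma}Q_\beta Q_\gamma\tau_\beta\tau_\gamma+O(\Lambda^3)\enspace .
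\]
Multiplying by $\tau_\alpha$ and averaging over $\tau^1,\dots,\tau^{s+j}$ retains the linear term with $\beta=\alpha$ and the quadratic terms with $\beta\gamma=\alpha$. Together with $\sum_j c_j=1$, this gives the first two statements.

Now let $\alpha=(\chi,\chi')$ be critical. Terms with a stable factor go into $B_\alpha$. If $\beta$ and $\gamma$ are both critical and $\beta\gamma=\alpha$, then $Q_\beta Q_\gamma=R^{1\ell}_{\chi\chi''}R^{\ell2}_{\chi''\chi'}$ for some $\ell\ge3$ and $\chi''\in\{x,y\}$. This product has coefficient $(1+\eps)^2$ in $V^2/2$. In $V$ it has coefficient $d(\kappa-1)(\kappa-2)\lambda^3$: we choose an ordered pair of positions in $e$, and each of the replicas $1,2,\ell$ contributes a factor $\lambda$. The total is $g$. Each of the $j$ extra replicas contributes the same average, and $\sum_jjc_j=1-s$ produces $K$.
\end{proof}

\subsection{Identities for polynomials of the overlaps}
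Define the deterministic quantities
\[
m_j=\sup_\alpha\E\big(|Q_\alpha|+n^{-1/2}\big)^j,\qquad \mathcal R_k=m_{k+3}+\eta\,m_k\enspace ,
\]
where the supremum is over all words. Note that $\E\Lambda^j\lesssim m_j$ and $n^{-1/2}m_j\le m_{j+1}\le2m_j$.

\begin{lemma}\label{lem:stein}
Let $f$ be a homogeneous polynomial of degree $k\ge1$ in the overlaps of $s$ replicas.
\begin{enumerate}
\item[(a)] For a stable word $\alpha$ of length $s$, $\ |\E fQ_\alpha|\lesssim m_{k+2}+\eta m_k+m_{k-1}/n$.
\item[(b)] For $\chi,\chi'\in\{x,y\}$,
\[
\Big|\E\big[f\,(\eps R^{12}_{\chi\chi'}+gK_{\chi\chi'})\big]+\frac1n\E\frac{\partial f}{\partial R^{12}_{\chi\chi'}}\Big|\lesssim
\begin{cases}\mathcal R_k&k\text{ even},\\ \mathcal R_k+\sqrt{\mathcal R_{k-1}\mathcal R_{k+1}}&k\text{ odd}.\end{cases}
\]
\end{enumerate}
\end{lemma}

\begin{proof}
The overlaps of the enlarged model are $Q^+_\beta=Q_\beta+(\tau_\beta-Q_\beta)/(n+1)$. Its nodes are exchangeable, so its expectation $\E^+$ satisfies
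\[
\E^+[f(Q^+)Q^+_\alpha]=\E^+[f(Q^+)\tau_\alpha]\enspace .
\]
We expand both sides around $Q$, using~\eqref{density} and $1/n\le\Lambda^2$. The left side is $\E[w_1fQ_\alpha]+O(m_k/n)=\E[fQ_\alpha]+O(\mathcal R_k)$. The right side is
\[
\E[fw_\alpha]+\frac1{n+1}\sum_\beta\E\big[\partial_\beta f\,(w_{\alpha\beta}-Q_\beta w_\alpha)\big]+O(m_k/n)\enspace .
\]
Lemma~\ref{lem:cavity} gives $w_{\alpha\beta}=\mathbf 1_{\alpha=\beta}+O(\av\Lambda_*+\eta)$. Therefore
\begin{equation}\label{master}
\E[f\,(w_\alpha-Q_\alpha)]+\frac1n\E\,\partial_\alpha f=O(\mathcal R_k)\enspace .
\end{equation}
For stable $\alpha$, the number $1-b_\alpha$ is bounded away from zero, and (a) follows.

Applying (a) with more replicas shows that $|\E f'Q_\gamma|\lesssim\mathcal R_k$ whenever $f'$ is homogeneous of degree $k+1$ and $\gamma$ is stable. In particular $|\E fB_\alpha|\lesssim\mathcal R_k$. After inserting the last statement of Lemma~\ref{lem:cavity} in~\eqref{master}, it remains to bound $\E\Lambda^kU^2$. For even $k\ge0$ we have
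\[
\Lambda^kU^2\lesssim\Big(n^{-k/2}+\sum_\beta Q_\beta^k\Big)\sum_{\gamma\text{ stable}}Q_\gamma^2\enspace ,
\]
so $\E\Lambda^kU^2\lesssim n^{-k/2}\mathcal R_0+\mathcal R_k\lesssim\mathcal R_k$. For odd $k$, apply Cauchy--Schwarz between $k-1$ and $k+1$.
\end{proof}

\section{The size of the overlaps}\label{app:moments}

\begin{lemma}\label{lem:moments}
For each $j$ there are $C,\eps_0>0$ such that $m_j\le C\eps^j$ when $h=0$ and $n^{-1/3}\le\eps\le\eps_0$.
\end{lemma}

\begin{proof}
Fix an even $p\ge\max\{j,4\}$ and write $r=r_p$. We will compare $r(H)$ with $r(2H)$. Let $\delta\in(0,1)$ be a constant chosen below, and take $h_0$ from Lemma~\ref{lem:tail}. Until $\delta$ is fixed, implied constants do not depend on it. We take $\eps_0\le h_0$ small in terms of $\delta$, which also forces $n$ to be large.

For $\eps^2\le H\le h_0/2$, put $\rho=r(2H)+\sqrt H/\delta$. For $h\in[H,2H]$ we have
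\[
\eps\le\delta\rho,\qquad\eta\le3H\le3\min\{\delta\rho,(\delta\rho)^2\},\qquad \frac1n\le(\delta\rho)^3,\qquad\frac1{nH}\le\delta\rho\enspace .
\]
By~\eqref{dominate}, $m_i\lesssim\rho^i$ for $i\le p$. By Lemma~\ref{lem:tail} and $\rho\ge n^{-1/3}$, also $m_{p+1}\lesssim\delta\rho^p$. Apply Lemma~\ref{lem:stein}(a) with $f=Q_{(z,z)}^{p-1}$. Apply Lemma~\ref{lem:stein}(b) with $s=2$ and $f=T^{p-2}$, and sum over the two diagonal entries. We obtain
\begin{equation}\label{two}
\E Q_{(z,z)}^p\lesssim\delta\rho^p,\qquad\E\big[T^{p-2}\tr(R^{13}R^{32})\big]\lesssim\delta\rho^p\enspace .
\end{equation}

Regard $\sigma=(x,y)$ as a vector in $\mathbb R^{2n}$ with $\sigma\cdot\sigma'=x\cdot x'+y\cdot y'$, and give tensors the induced norm $|\cdot|$. Put
\[
M_i=\av{\sigma^{\otimes i}},\qquad W_i=M_{i+1}-M_i\otimes M_1,\qquad q=|M_1|^2\enspace .
\]
Then $|M_i|^2=\av{T^i}$ and $q=\av T$. For a fixed third replica, the average of $T^{p-2}\tr(R^{13}R^{32})$ over the first two is
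\[
\sum_{\chi,\chi'\in\{x,y\}}\Big|\big\langle\sigma^{\otimes(p-2)}\;\big(\chi(\sigma)\cdot\chi'(\sigma^3)\big)\big\rangle\Big|^2\enspace ,
\]
where the inner average is over $\sigma$. Keep the terms with $\chi=\chi'$ and apply Jensen's inequality to $\sigma^3$. This gives
\[
\av{T^{p-2}\tr(R^{13}R^{32})}\ge\tfrac12\big|\av{\sigma^{\otimes(p-2)}\,(\sigma\cdot M_1)}\big|^2=\tfrac12\big|qM_{p-2}+W_{p-2}M_1\big|^2\enspace ,
\]
where $W_{p-2}M_1$ denotes contraction of the last index. As $p-2$ is even, $|M_{p-2}|^2\ge q^{p-2}$. From~\eqref{two} and the definition of $W_{p-1}$ we conclude that
\begin{equation}\label{qT}
\E q^p\lesssim\delta\rho^p+\E\big[q|W_{p-2}|^2\big],\qquad \E T^p\le2\E\big[q\av{T^{p-1}}\big]+2\E|W_{p-1}|^2\enspace .
\end{equation}

We control the covariances $W_i$ by averaging over $h$. Realize the side information by observing the process $h\sigma+B(h)$, where $B$ is a standard Brownian motion in $\mathbb R^{2n}$. By It\^o's formula, $M_i(h)$ is a bounded martingale in the filtration of the data, with total quadratic variation $\mathrm d[M_i]=n|W_i|^2\,\mathrm dh$. Hence
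\[
\avg_{h\in[H,2H]}\E|W_{p-1}|^2\le\frac{\E|M_{p-1}(2H)|^2}{nH}\lesssim\frac{\rho^{p-1}}{nH}\le\delta\rho^p\enspace .
\]
The process $q$ is a submartingale. With $\theta=(p-1)/(p-2)$, H\"older's inequality therefore gives
\[
\avg_{h\in[H,2H]}\E\big[q|W_{p-2}|^2\big]\le\frac{\E\big[q(2H)\,[M_{p-2}]_{2H}\big]}{nH}\le\frac{\|q(2H)\|_{p-1}\,\|[M_{p-2}]_{2H}\|_\theta}{nH}\lesssim\delta\rho^p\enspace .
\]
The last step uses the Burkholder--Davis--Gundy and Doob inequalities, whose constants in Hilbert space do not depend on the dimension. At $h=2H$ they give $\|[M_{p-2}]\|_\theta\lesssim\|\av{T^{p-2}}\|_\theta\lesssim\rho^{p-2}$.

Averaging~\eqref{qT} over $h$ now yields $\avg_h\E q^p\lesssim\delta\rho^p$, and then $\avg_h\E T^p\lesssim\delta^{1/p}\rho^p$ by H\"older's inequality. By monotonicity,~\eqref{dominate} and~\eqref{two}, we get $r(H)^p\lesssim\delta^{1/p}\rho^p$. Fix $\delta$ so small that this implies $r(H)\le\rho/2$, that is,
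\[
r(H)\le\tfrac12r(2H)+\frac{\sqrt H}{2\delta}\enspace .
\]
Iterate from $H=\eps^2$ until $H>h_0/2$, and use $r\le1$ at the last step. This gives
\[
r(0)\le r(\eps^2)\le\frac{2\eps^2}{h_0}+\frac{\eps}{2\delta}\sum_{i\ge0}2^{-i/2}=O(\eps)\enspace .
\]
The lemma follows from~\eqref{dominate} and $n^{-1/2}\le\eps$.
\end{proof}

\section{Rotational symmetry and the proof of Theorem~\ref{thm:lower}}\label{app:rotation}

From now on $h=0$ and $n^{-1/3}\le\eps\le\eps_0$, where $\eps_0$ may depend on the degrees of the polynomials involved. Since $1/n\le\eps^3$, Lemmas~\ref{lem:stein} and~\ref{lem:moments} give
\begin{equation}\label{identity}
\E\big[f\,(\eps R^{12}_{\chi\chi'}+gK_{\chi\chi'})\big]+\frac1n\E\frac{\partial f}{\partial R^{12}_{\chi\chi'}}=O(\eps^{\deg f+3})
\end{equation}
for every homogeneous $f$ of positive degree in the overlaps of $s$ replicas. By exchangeability, the same holds with any two of the $s$ replicas in the roles of $1$ and $2$. Let $J=\left(\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right)$.

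\begin{lemma}\label{lem:ward}
Let $\phi$ be a homogeneous polynomial of degree $k$ on $2\times2$ matrices, and let $\dot\phi(R)=\frac{\mathrm d}{\mathrm d\theta}\phi(e^{\theta J}R)\big|_{\theta=0}$. Then $|\E\dot\phi(R^{12})|\lesssim n\eps^{k+4}$.
\end{lemma}

\begin{proof}
Write $\phi$ for $\phi(R^{12})$. For distinct $i,j\ge2$ define
\[
X_{ij}=\sum_{\chi,\chi'}(JR^{1i})_{\chi\chi'}(R^{1j}R^{ji})_{\chi\chi'}=\tr\big(J^{\mathsf T}R^{1j}R^{ji}R^{i1}\big)\enspace .
\]
Transposing inside the trace shows that $X_{ij}=-X_{ji}$.

First use~\eqref{identity} with $s=2$ and $f=\phi\,(JR^{12})_{\chi\chi'}$, and sum over $\chi,\chi'$. The terms with the factor $\eps$ cancel, because $\tr(R^{\mathsf T}JR)=0$ for every $R$. The derivatives sum to $\dot\phi$, because $\tr J=0$. Since $K=-R^{13}R^{32}$, we obtain
\begin{equation}\label{w1}
\frac1n\E\dot\phi-g\,\E[\phi X_{23}]=O(\eps^{k+4})\enspace .
\end{equation}

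Next use~\eqref{identity} with $s=3$, the replica pair $(1,3)$ and $f=\phi\,(JR^{13})_{\chi\chi'}$, and sum again. The terms with the factor $\eps$ cancel as before. The derivatives now sum to zero, because $\phi$ does not involve $R^{13}$. For this pair, $K$ becomes $R^{12}R^{23}-2R^{14}R^{43}$. Thus
\begin{equation}\label{w2}
g\,\E[\phi\,(X_{32}-2X_{34})]=O(\eps^{k+4})\enspace .
\end{equation}
Exchanging replicas $3$ and $4$ preserves $\phi$ and changes the sign of $X_{34}$, so $\E[\phi X_{34}]=0$. Equation~\eqref{w2} therefore says that $\E[\phi X_{23}]=O(\eps^{k+4})$. Substituting in~\eqref{w1} proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Put $\zeta=x+\mathrm iy\in\mathbb C^n$ and $\omega=\frac1n\sum_i\zeta^1_i\overline{\zeta^2_i}$. This is a linear function of $R^{12}$, and replacing $R^{12}$ by $e^{\theta J}R^{12}$ multiplies it by $e^{\mathrm i\theta}$. For $\phi=\omega^k\bar\omega^l$ we thus have $\dot\phi=\mathrm i(k-l)\phi$. Lemma~\ref{lem:ward}, applied to real and imaginary parts, gives
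\begin{equation}\label{tensor}
\E\big|\av{\zeta^{\otimes k}\otimes\bar\zeta^{\otimes l}}\big|^2=\E[\omega^k\bar\omega^l]\lesssim n\eps^{k+l+4}\enspace .
\end{equation}
For any algorithm, $a+\mathrm ib=v\cdot\zeta$. Given $G$, $v$ and $S$, the mean of $(a+\mathrm ib)^k(a-\mathrm ib)^l$ is the inner product of the tensor in~\eqref{tensor} with $v^{\otimes(k+l)}$, which has norm at most one. Cauchy--Schwarz gives~\eqref{rot}.

Next define the $n\times n$ matrices $\bm C_\pm=\frac1n\av{xx^{\mathsf T}\pm yy^{\mathsf T}}$. Optimizing over $v$ and $S$ for each $G$ shows that
\begin{equation}\label{norms}
\Det=\E\|\bm C_+\|_{\rm op},\qquad\Sel=\E\|\bm C_-\|_{\rm op},\qquad\Delta=\E\|\bm C_-\|_F^2\enspace .
\end{equation}
We have $\|\bm C_-\|_F^2\le\|\bm C_+\|_F^2=\av{\|R^{12}\|_F^2}$, whose mean is $O(\eps^2)$ by Lemma~\ref{lem:moments}. Moreover $x_ix_j-y_iy_j$ is the real part of $\zeta_i\zeta_j$, so~\eqref{tensor} with $(k,l)=(2,0)$ gives $\Delta\lesssim n\eps^6$. Bounding operator norms by Frobenius norms proves~\eqref{upperbounds}.
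\end{proof}

\paragraph{Approximate ties.}
Theorem~\ref{thm:lower} remains true if $G$ is drawn, with the same $d$, from a kernel $\psi'$ with $\max|\psi'-\psi|\le\eps^2$. The proof of Lemma~\ref{lem:tail} is uniform over kernels close to $\psi$. The linear and quadratic coefficients in Lemma~\ref{lem:cavity} move by $O(\eps^2)$, which adds $O(\eps^2m_{k+1})$ to the error in Lemma~\ref{lem:stein}(b). This term is absorbed in both~\eqref{two} and~\eqref{identity}.

\section{Matching estimators}\label{app:count}

\subsection{Counting paths and loops}
A \emph{path} is a sequence of hyperedges in which consecutive ones share exactly one node and all others are disjoint. In this appendix $\ell=\lceil20\eps^{-1}\log n\rceil$ is a length, and $n^{-1/3}\log n\le\eps\le1$, so $\ell\le21n^{1/3}$. We use two templates, each with two roots $i$ and $j$.
\begin{itemize}
\item The \emph{path template} is a path of $\ell$ hyperedges from $i$ to $j$.
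\item The \emph{loop template} has a central hyperedge with four distinguished nodes $u_1,\dots,u_4$. Three otherwise disjoint paths of length $\ell$ join $i$ to $u_1$, $j$ to $u_2$, and $u_3$ to $u_4$.
\end{itemize}
For a template with $V$ nodes and $E$ hyperedges, and two fixed distinct nodes $i,j$ of $G$, put
\[
P=\sum_{\iota}\prod_{e}(A_{\iota(e)}-\nu),\qquad\mathcal N=n^{V-2}(\nu\lambda)^E\enspace .
\]
Here $e$ runs over the hyperedges of the template, and $\iota$ over the injections of its nodes into $\{1,\dots,n\}$ that fix the roots.

There are $(1-o(1))n^{V-2}$ injections, since $V^2=o(n)$. Given the labels, $A_e-\nu$ has mean $\nu(\psi(\sigma_e)-1)$. Averaging $\prod_e(\psi(\sigma_e)-1)$ over all labels on a path of length $t$, except those of its ends $u,u'$, gives
\begin{equation}\label{transfer}
\sum_{\chi\ne1}\lambda_\chi^t\,\chi(\sigma_u)\chi(\sigma_{u'})\enspace .
\end{equation}
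For the path template it follows that
\begin{equation}\label{meanpath}
\E[P\,(x_ix_j\pm y_iy_j)]=(1-o(1))\,n^{V-2}\nu^\ell(\lambda_x^\ell\pm\lambda_y^\ell)\enspace .
\end{equation}
For the loop template under (T), each injection contributes
\[
\nu^E\lambda^{2\ell}\sum_{\chi\neq1}\lambda_\chi^\ell\,\E_\psi\big[(x_1x_2-y_1y_2)\chi(\sigma_3)\chi(\sigma_4)\big]
\]
to $\E[P(x_ix_j-y_iy_j)]$. The terms $\E_\psi[y_1y_2x_3x_4]$ and $\E_\psi[x_1x_2y_3y_4]$ cancel, and $(\lambda_z/\lambda)^\ell\to0$. Hence
\begin{equation}\label{meanloop}
\E[P\,(x_ix_j-y_iy_j)]=\lambda^{-1}\big(\mu_x-\mu_y+o(1)\big)\,\mathcal N\enspace .
\end{equation}

\begin{lemma}\label{lem:count}
Suppose that $|\lambda_\chi|\le\lambda$ for all $\chi\ne1$ and that $d(\kappa-1)\lambda^2=1+\eps$. For large $n$, the path template (of any order $\kappa\ge2$) has $\E P^2\lesssim\mathcal N^2\eps^{-2}$. The loop template has $\E P^2\lesssim\mathcal N^2\eps^{-2}\big(1+1/(n\eps^4)\big)$.
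\end{lemma}

\begin{proof}
Expand $P^2$ over pairs of injections. Call a hyperedge \emph{shared} if it belongs to both copies of the template, and \emph{single} if it belongs to only one. Let $I$ consist of the common nodes, including the roots, and the shared hyperedges. Suppose that $I$ has $c$ components, $t$ hyperedges and $\gamma\in\{0,1\}$ cycles. It then has $c+(\kappa-1)t-\gamma$ nodes.

\emph{The weight of one pair.} We claim that the pair contributes at most
\begin{equation}\label{weight}
C^c\,\nu^{2E-t}\lambda^{2(E-t)}
\end{equation}
in absolute value. Given the labels, each single hyperedge contributes $\nu(\psi-1)$, and each shared one contributes $\nu(\psi+\nu(\psi-1)^2)$. Call a hyperedge \emph{exceptional} if it is central in either copy, contains a root, is single and meets $I$, or is shared and meets a single hyperedge. In each copy, a component of $I$ meets at most four hyperedges outside it. There are therefore $O(c)$ exceptional hyperedges.

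The other hyperedges form $O(c)$ paths. Each is entirely single or entirely shared, and meets the rest of the union only at its two ends. Average over the inner labels of these paths, omitting the factors $\nu$. By~\eqref{transfer}, a single path of length $t'$ gives at most $3\lambda^{t'}$ in absolute value. A shared path gives at most $C(1+C\nu)^{t'}=O(1)$, because $\psi$ averages to one when one argument is fixed and $\nu\ell=o(1)$. Each exceptional hyperedge costs a constant factor. This proves~\eqref{weight}.

\emph{Summing over patterns.} The \emph{pattern} of a pair is the partial matching between the nodes of the two templates that have the same image. At most $n^{2V-2-c-(\kappa-1)t+\gamma}$ pairs have a given pattern. Since $n^{\kappa-1}\nu\lambda^2=(\kappa-2)!\,(1+\eps)$, these pairs contribute at most
\[
\mathcal N^2\,C^c\,n^{2-c+\gamma}\big((\kappa-2)!\,(1+\eps)\big)^{-t}\enspace .
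\]
A pattern is determined by listing, for each component $F$ of $I$, a connected part of each template and an isomorphism between the two parts. Let $F$ have $t_F$ hyperedges, $\gamma_F$ cycles and $\varrho_F$ roots. The bijection between hyperedges has $O(1)$ choices if $\gamma_F=0$, and $O(\ell)$ choices otherwise. Given it, the nodes can be matched in $O((\kappa-2)!^{\,t_F})$ ways, since all but at most five hyperedges of $F$ have exactly $\kappa-2$ nodes lying in no other hyperedge of $F$. It therefore suffices to sum, over collections of pairs of connected parts, the product of the weights
\[
C\,\ell^{\gamma_F}\,n^{\varrho_F+\gamma_F-1}(1+\eps)^{-t_F}\enspace .
\]
There are four kinds of component.
\begin{enumerate}
\item Components with $t_F\ge\ell$. A template has $O(\ell^4)$ connected parts, and $(1+\eps)^\ell\ge n^{10}$. The total weight is $O(\ell^9n^{-8})=o(1)$. Every other component has no cycle and at most one root.
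\item Shorter components containing a given root. In both copies these are initial segments, possibly of length zero, of the path leaving that root. The total weight is $O(\sum_{t\ge0}(1+\eps)^{-t})=O(1/\eps)$.
\item Shorter rootless nodes and paths. For each length there are $O(\ell)$ positions in each copy. The total weight is $O(\ell^2/(n\eps))=O(\log^2n/(n\eps^3))=O(1)$.
\item Shorter rootless components that branch. These occur only for the loop template and contain the central hyperedge of both copies, so a pattern has at most one. They are specified, up to $O(1)$ choices, by four arm lengths. The total weight is $O(1/(n\eps^4))$.
\end{enumerate}
The components containing the roots together give a factor $O(\eps^{-2})$. All collections of rootless components of kinds 1 and 3 give at most the exponential of their total weight, which is $O(1)$. Kind 4 gives a factor $1+O(1/(n\eps^4))$.
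\end{proof}

\subsection{Proofs of Theorem~\ref{thm:upper} and Proposition~\ref{prop:order}}
Since $P$ is a function of $G$, Cauchy--Schwarz gives
\[
\E\av{x_ix_j\pm y_iy_j}^2\ge\frac{\E[P(x_ix_j\pm y_iy_j)]^2}{\E P^2}\enspace .
\]
For Proposition~\ref{prop:order}, use the path template in the first layer, where $\lambda=\lambda_x$ and $\lambda_y=\lambda_z=0$. Equation~\eqref{meanpath} and Lemma~\ref{lem:count} give $\Delta\gtrsim\eps^2$.

For Theorem~\ref{thm:upper}, equations~\eqref{meanpath} and~\eqref{meanloop} and Lemma~\ref{lem:count} give
\begin{equation}\label{frob}
\E\|\bm C_+\|_F^2\gtrsim\eps^2,\qquad\Delta=\E\|\bm C_-\|_F^2\gtrsim\eps^2\min\{1,n\eps^4\}\quad\text{if }\mu_x\ne\mu_y\enspace .
\end{equation}
By~\eqref{norms}, it remains to show that $\E\|\bm C_\pm\|_F^2\gtrsim\eps^2$ implies $\E\|\bm C_\pm\|_{\rm op}\gtrsim\eps$.

Set $s_x=1$ and $s_y=\pm1$. Use~\eqref{identity} with two replicas and $f=s_\chi s_{\chi'}R^{12}_{\chi\chi'}$, and sum over $\chi,\chi'$. The result is
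\[
\eps\,\E\|\bm C_\pm\|_F^2-g\,\E\tr(\bm C_\pm^2\bm C_+)+\frac{(s_x+s_y)^2}n=O(\eps^4)\enspace .
\]
For small $\eps_0$ we deduce that $\E\tr(\bm C_\pm^2\bm C_+)\gtrsim\eps^3$. On the other hand,
\[
\tr(\bm C_\pm^2\bm C_+)\le\|\bm C_\pm\|_{\rm op}\|\bm C_\pm\|_F\|\bm C_+\|_F\le\|\bm C_\pm\|_{\rm op}^{1/2}\,\|\bm C_+\|_F^{5/2}\enspace .
\]
By Cauchy--Schwarz and Lemma~\ref{lem:moments},
\[
\eps^6\lesssim\E\|\bm C_\pm\|_{\rm op}\;\E\|\bm C_+\|_F^5\lesssim\eps^5\,\E\|\bm C_\pm\|_{\rm op}\enspace .
\]
Together with~\eqref{frob}, this proves Theorem~\ref{thm:upper}.\qed

\section{Non-reconstruction for the examples}\label{app:examples}

We prove Theorem~\ref{thm:examples}. On uncut, 3--1 and 2--2 hyperedges, a factor of~\eqref{product} takes the values $1+6\lambda+\mu$, $1-\mu$ and $1-2\lambda+\mu$. These are positive in all three cases. Also $\lambda_z=\lambda^2<\lambda$, so (T) holds.

Given the hypertree, the $x$-labels and the $y$-labels evolve independently. It therefore suffices to prove non-reconstruction for one binary process with parameters $(\lambda,\mu)$ at $d_c=1/(3\lambda^2)$.

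In case (iii), the three children in a hyperedge all copy the parent with probability $\lambda$ and are otherwise independent and uniform. Gu and Polyanskiy~\cite[Theorem 2(i)]{gp} prove that this process is not reconstructible when $3d\lambda^2\le1$. For the other two cases we follow their strategy of bounding the information that passes through one hyperedge.

Let $\theta$ be the posterior mean of the root given the hypertree and the labels at depth $D$, and put $q_D=\E\theta^2$. The law of $\theta$ is symmetric, and conditioning on the root label $\pm1$ reweights it by $1\pm\theta$. Consider a hyperedge whose children have posterior means $\theta_1,\theta_2,\theta_3$, and let $e_1,e_2,e_3$ be their elementary symmetric polynomials. Given the parent label $\pm1$, the three means have density $W\pm F$ with respect to three independent copies of $\theta$, where
\[
W=1+\lambda e_2,\qquad F=\lambda e_1+\mu e_3,\qquad|F|\le W\enspace .
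\]
The posterior mean of the parent given this hyperedge thus has second moment $\E[F^2/W]$, computed under independent copies.

Fix the $|\theta_i|$ and average over their signs. Let $S_1,S_2,S_3$ be the elementary symmetric polynomials of the $\theta_i^2$, so that $3S_3\le S_2$. Then
\[
\E F^2=\lambda^2S_1+\mu^2S_3,\qquad\E[F^2e_2]=2\lambda^2S_2+6\lambda\mu S_3,\qquad\E e_2^2=S_2,\qquad\E e_2^3=6S_3\enspace .
\]
Using $1/W=1-\lambda e_2+\lambda^2e_2^2/W$, we obtain
\begin{equation}\label{excess}
\E[F^2/W]-\lambda^2S_1=-2\lambda^3S_2+(\mu^2-6\lambda^2\mu)S_3+\lambda^2\,\E[e_2^2F^2/W]\enspace .
\end{equation}
We show that the right side is at most zero.

In case (i), use $F^2/W\le W$, which bounds the last expectation by $S_2+6\lambda S_3$. Since $\lambda\ge1/2$ and $S_2\ge3S_3$, the right side of~\eqref{excess} is at most $(\mu^2-6\lambda^2\mu+3\lambda^2)S_3$. The coefficient is convex in $\mu$, so we check the endpoints. At $\mu=1$ it equals $1-3\lambda^2<0$. At $\mu=2\lambda-1$ it equals $-12\lambda^3+13\lambda^2-4\lambda+1$, which is $-3/125$ at $\lambda=4/5$ and decreases for $\lambda>1/2$.

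In case (ii), we have $|F|\le3\lambda+\lambda^2$. Also $W\ge1-\lambda$, because $e_2\ge-1$ on $[-1,1]^3$. Thus $F^2/W\le12\lambda^2$, and the right side of~\eqref{excess} is at most $\lambda^3S_2(-2+\frac73\lambda+12\lambda)\le0$.

In both cases one hyperedge gives a posterior mean with second moment at most $3\lambda^2q_D$. Two conditionally independent observations with posterior means $\theta,\theta'$ combine to $\theta''=(\theta+\theta')/(1+\theta\theta')$. Taking $\theta,\theta'$ independent in the middle expression below and averaging over signs, we get
\[
1-\E\theta''^2=\E\,\frac{(1-\theta^2)(1-\theta'^2)}{1+\theta\theta'}\ge(1-\E\theta^2)(1-\E\theta'^2)\enspace .
\]
Combining $\mathrm{Poisson}(d_c)$ hyperedges therefore gives $1-q_{D+1}\ge\exp(-3d_c\lambda^2q_D)=e^{-q_D}$. Since $1-e^{-q}<q$ for $q>0$, it follows that $q_D\to0$. This proves (N).\qed

\section{Notation}
\begin{center}
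\begin{tabular}{l|l}
labels and competing bisections & $\sigma_i=(x_i,y_i)$\\
hyperedge order, mean degree, base rate & $\kappa$, $d$, $\nu$\\
kernel and its second and fourth moments & $\psi$, $\lambda_\chi$, $\mu_\chi$\\
distance of the SNR from one & $\eps$\\
detection, selection, pairwise selection & $\Det$, $\Sel$, $\Delta$\\
strength of side information & $h$\\
overlap of a word, matrix of critical overlaps & $Q_\alpha$, $R^{\ell\ell'}$\\
largest $j$th overlap moment & $m_j$\\
posterior correlation matrices & $\bm C_\pm$\\ \hline
\end{tabular}
\end{center}

\end{document}
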